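# Which Safety Constraints Admit Complete Optimal Decay? A Classification of Cones with Sound and Complete Linear Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on eigenvalues, singular values, norms and contact forces all ask that a state-dependent quantity stay in a convex cone. An optimal decay safety filter enforces such a constraint through a decay term whose multiplier is optimized along with the control. Gessow, Wu, Ames and Lopez showed that for the semidefinite cone a scalar multiplier rejects some tangent velocities, while a matrix multiplier is sound and complete: it certifies exactly the tangent velocities. We determine every finite-dimensional proper cone for which this can be achieved by a decay term that is linear in the constrained quantity, with the multiplier ranging over a linear space. These are exactly the spectral polyhedral cones, which are cut out by finitely many linear inequalities on generalized eigenvalues. No symmetry of the cone is assumed. Whenever some family of linear multipliers is sound and complete, one scalar weight and a skew multiplier suffice, and the filter is a semidefinite program. In particular, a homogeneous cone admits such a family only if it is symmetric, and the exponential cone admits none, even after a linear embedding into a larger cone.

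## I. Introduction

Matrix control barrier functions [2] keep a state-dependent matrix $H$ positive semidefinite by imposing a matrix inequality on its rate of change. Optimal decay [3] makes such a condition less conservative by treating the decay rate as a decision variable. Gessow, Wu, Ames and Lopez [1] observed that a scalar rate is not enough at the boundary, where it rejects motions that merely rotate $H$. Their matrix optimal decay (MOD) condition, in its exponential form
$$\dot H+\Omega^\top H+H\Omega\succeq0,$$
is solvable for $\Omega$ exactly when $\dot H$ is tangent to the semidefinite cone.

Thus a single convex constraint, with coefficients linear in $H$, reproduces a tangent cone that changes discontinuously with $H$. It is natural to ask which other safety constraints allow this. For scalar multipliers the answer follows from a theorem of Klee [4]: the cone must be polyhedral. For general multipliers, one might expect every cone with a large enough automorphism group to qualify.

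In this work, we show that a finite-dimensional proper cone admits a sound and complete linear space of linear decay terms if and only if it is *spectral polyhedral*. This includes the theorems of [4] and [1] as its two basic cases. It also shows that MOD is universal among such conditions: every cone that any of them can handle is a linear section of a semidefinite cone. Decay terms that are nonlinear in $H$ are outside the scope of the result.

Spectral polyhedra of symmetric matrices were introduced in [5], and convex sets in polar representations are studied in [6]–[8]. The sufficiency half of our theorem follows quickly from that theory. The closest converse results are the classification of regular convex bodies [9] and its use in [10], which assume a compact group acting transitively on flags or frames. Here the multipliers may generate any linear group, and both the reduction to a compact group and the polar structure must be derived. The related question of decomposing a safe *linear* vector field with a *constant* multiplier has a different answer [11]. The last step of our proof uses the classification of isoparametric submanifolds [17]–[20].

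## II. Preliminaries

### A. Notation

Let $V$ be a finite-dimensional real vector space with an auxiliary inner product. A cone $K\subset V$ is *proper* if it is closed, convex, pointed and has interior. Its dual is $K^*$. Its tangent cone at $h\in K$ is $T(h)=\operatorname{cl}(K+\mathbb Rh)$, and its *normals* at $h$ are the elements of $K^*\cap h^\perp$.

Each $h\in K$ lies in the relative interior $\operatorname{ri}F$ of a unique face $F$, which it *generates*. We write
$$E_F=\operatorname{span}F,\qquad F^\triangle=K^*\cap F^\perp,\qquad T_F=T(h)=(F^\triangle)^*,\qquad L_F=T_F\cap(-T_F)=(F^\triangle)^\perp .$$
Note that $K+\mathbb Rh=K+E_F$. A face $F$ *covers* $R$ if $R$ is a maximal proper face of $F$. A *facet* is a face covered by $K$. We use three standard facts.

- **(F1)** The interiors of $K$ and $K^*$ intersect.
- **(F2)** There is a constant $C$ such that $|y|\le C|h|$ whenever $y$ and $h-y$ lie in $K$.
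- **(F3)** Every normal at $h\in\partial K$ is a nonnegative combination of limits of unit normals at smooth boundary points tending to $h$ [12, Thm. 25.6].

### B. Optimal Decay for Conic Constraints

Consider the system $\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf g(\mathbf x)\mathbf u$ with smooth $\mathbf f,\mathbf g$. The safe set is $\mathcal C=\{\mathbf x: H(\mathbf x)\in K\}$, where $H:\mathbb R^n\to V$ is continuously differentiable.

**Definition 1 (cf. [1]).** A *decay family* is a linear space $\mathcal D$ of linear maps of $V$. It *certifies* a velocity $\dot h$ at $h\in K$ if $\dot h+Dh\in K$ for some $D\in\mathcal D$. It is *sound* if, at every $h\in\partial K$, it certifies only velocities in $T(h)$. It is *complete* if it certifies all of them.

Scalar optimal decay is the family $\mathbb RI$. MOD is the family of maps $h\mapsto\Omega^\top h+h\Omega$.

Let $\mathfrak g=\mathfrak g(K)$ be the Lie algebra of maps $A$ with $e^{tA}K=K$ for all $t$. By [13], $A\in\mathfrak g$ if and only if
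$$\langle Ah,\nu\rangle=0\quad\text{for every }h\in K\text{ and every normal }\nu\text{ at }h.\tag{1}$$
Hence $\mathcal D$ is sound exactly when $\mathcal D\subset\mathfrak g$.

Let $\mathfrak k=\mathfrak k(K)$ consist of the skew elements of $\mathfrak g$, and let $G=G(K)$ be the compact connected group that they generate. We call $K$
$$\begin{aligned}&\textit{complete} &&\text{if }\ T(h)=K+\mathfrak gh\ \text{ for all }h\in K,\\ &\textit{skew-complete} &&\text{if }\ T(h)=K+\mathbb Rh+\mathfrak kh\ \text{ for all }h\in K.\end{aligned}$$
Since $I\in\mathfrak g$, a sound and complete decay family exists if and only if $K$ is complete.

### C. Spectral Polyhedral Cones

A compact connected group $\Gamma\subset SO(V)$ is *polar* if some subspace $\Sigma$, called a *section*, meets every orbit and does so orthogonally. A point is *regular* if its orbit has maximal dimension. Polar groups have the following properties [14]–[16].

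- **(P1)** The sections are the normal spaces of the orbits at regular points, and they are all conjugate.
- **(P2)** The nonregular points of $\Sigma$ lie on the mirrors of finitely many reflections of $\Sigma$ induced by elements of $\Gamma$.
- **(P3)** For $h\in\Sigma$, the stabilizer of $h$ can move any vector normal to $\Gamma h$ at $h$ into $\Sigma$.
- **(P4)** The orthogonal projection of an invariant convex set onto $\Sigma$ equals its intersection with $\Sigma$.

**Definition 2.** A proper cone $K$ is *spectral polyhedral* if, for some inner product, it is invariant under a polar group and meets a section in a polyhedral cone.

The trivial group gives the polyhedral cones. Conjugation of symmetric matrices gives the cones defined by finitely many linear inequalities on the eigenvalues, symmetric under permutation. Examples are the semidefinite cone and the condition number cone $\{\lambda_{\max}\le\kappa\lambda_{\min}\}$ with $\kappa>1$. All symmetric cones, and the epigraphs of the spectral, nuclear and Ky Fan norms, are also spectral polyhedral.

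## III. Spectral Polyhedral Cones: Sound and Complete

A large supply of sound multipliers does not guarantee completeness.

**Example 1.** Let $K$ be the cone of positive semidefinite $3\times3$ matrices with $h_{23}=0$. It is homogeneous, meaning that its automorphisms act transitively on its interior. Its extreme rays are spanned by the matrices $vv^\top$ with $v_2v_3=0$. They form two circles that meet only at $h=e_1e_1^\top$, so $\mathfrak gh=\mathbb Rh$. The velocity $\dot h=e_1e_2^\top+e_2e_1^\top$ is tangent to one of the circles, but $\dot h+\omega h$ is indefinite for every $\omega$. No sound decay family certifies it.

The following theorem is our main result.

**Theorem 1.** *For a proper cone $K$ in a finite-dimensional real vector space, the following are equivalent.*

1. *$K$ admits a sound and complete decay family.*
2. *$K$ is skew-complete for some inner product.*
3. *$K$ is spectral polyhedral.*

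The implication $2\Rightarrow1$ is immediate. We prove $1\Rightarrow2$ in Section V and $2\Rightarrow3$ in Section VI.

*Proof of $3\Rightarrow2$.* Let $P=K\cap\Sigma$, $h\in K$ and $d\in T(h)$. We may assume $h\in P$. The tangent space of the orbit of $h$ lies in $\mathfrak kh$, so we may subtract the component of $d$ in that space. By (P3) we may then assume $d\in\Sigma$. By (P4), $d$ is tangent to $P$ at $h$. Since $P$ is polyhedral, $d\in P+\mathbb Rh$. ∎

## IV. Faces of a Complete Cone

For a face $F$, let $\mathfrak g_F=\{A\in\mathfrak g:AE_F\subset E_F\}$. By (1), $\mathfrak gE_F\subset L_F$.

**Lemma 1.** *Let $K$ be proper, $h\in\operatorname{ri}F$ and $A\in\mathfrak g$. If $Ah\in K+E_F$, then $A\in\mathfrak g_F$.*

*Proof.* After adding a multiple of $I$ to $A$, we have $Ah\in K$. For $t\ge0$,
$$h-e^{-tA}h=\int_0^te^{-rA}Ah\,dr\in K.$$
Thus $e^{-tA}h\in F$, and so $e^{-tA}F\subset F$. Differentiate at $t=0$. ∎

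**Lemma 2.** *Let $K$ be complete, $h\in\operatorname{ri}F$ and $\nu\in\operatorname{ri}F^\triangle$.*

*(a) We have $T_F=K+L_F$, $K\cap L_F=F$ and $L_F=E_F+\mathfrak gh$.*

*(b) The map $F'\mapsto F'+L_F$ is a bijection from the faces of $K$ containing $F$ to the faces of $T_F$. Every $\eta\in K^*$ lies in $\operatorname{ri}(K\cap\eta^\perp)^\triangle$. Hence $F\mapsto F^\triangle$ is an order-reversing bijection between the faces of $K$ and those of $K^*$.*

*(c) We have $E_F^\perp=L_F^\perp+\mathfrak g^\top\nu$.*

*(d) For each $w\in E_F$, the space $\mathfrak g$ is spanned by the maps $A\in\mathfrak g$ such that $A(w-sh)\in E_F$ for some $s\in\mathbb R$. Only finitely many $s$ occur with $A\notin\mathfrak g_F$.*

*Proof.* (a) The first identity follows from $\mathfrak gh\subset L_F$. Let $k\in K\cap L_F$ and write $-k=k'+Ah$ with $k'\in K$. Lemma 1, applied to $-A$, gives $k+k'\in E_F$, so $k\in F$. Finally, if $d=k+Ah\in L_F$ with $k\in K$, then $k\in K\cap L_F=F$.

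(b) A face $\Phi$ of $T_F$ equals $(\Phi\cap K)+L_F$. Conversely, for $F'\supset F$, the face $T_F\cap L_{F'}$ of $T_F$ meets $K$ in $F'$.

Now let $R=K\cap\eta^\perp$. If $\eta$ were on the relative boundary of $R^\triangle$, it would vanish at a point of $T_R\setminus L_R$. By (a) it would vanish at a point of $K\setminus R$, which is impossible.

(c) By (a) and Lemma 1, the map $A\mapsto Ah$ induces an isomorphism $\mathfrak g/\mathfrak g_F\to L_F/E_F$. By Lemma 1 for $K^*$, we have $B^\top\nu\in L_F^\perp$ exactly when $e^{tB}$ preserves $L_F$. Since $F=K\cap L_F$, this means $B\in\mathfrak g_F$. So $B\mapsto B^\top\nu$ injects $\mathfrak g/\mathfrak g_F$ into $E_F^\perp/L_F^\perp$, which has the same dimension.

(d) For $z\in E_F$, define $Q_z(A,B)=\langle BAz,\nu\rangle$ on $\mathfrak g$. This form is symmetric because $[A,B]z\perp\nu$. By (c), its kernel is $\{A:Az\in E_F\}$. The form $Q_h$ is positive semidefinite, because $\langle e^{tA}h,\nu\rangle$ is minimal at $t=0$. It is therefore positive definite on $\mathfrak g/\mathfrak g_F$. Diagonalizing $Q_w$ with respect to $Q_h$ proves the claim. ∎

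If $K$ is skew-complete, the proof of (a) gives $L_F=E_F+\mathfrak kh$, so $\mathfrak g=\mathfrak k+\mathfrak g_F$ by Lemma 1. Lemma 2 then holds with $\mathfrak k$ in place of $\mathfrak g$.

## V. Skew Multipliers Suffice

In [1], the cancellation at the boundary is carried out by the skew part of $\Omega$. We show that this is forced in general. Throughout this section $K$ is complete.

### A. The Multipliers Are Closed Under Transposition

**Lemma 3.** *There is an inner product for which $\mathfrak g^\top=\mathfrak g$.*

*Proof.* Call a face $F$ *invariant* if $\mathfrak g_F=\mathfrak g$. In that case $L_F=E_F$ by Lemma 2(a), so $K+E_F$ is closed and the image $K/E_F$ is a proper cone.

*Step 1: $\mathfrak g$ is reductive.* The ideal $\mathfrak n=[\mathfrak g,\operatorname{rad}\mathfrak g]$ consists of nilpotent maps. For nilpotent $N$, the curve $e^{tN}h$ is bounded exactly when $Nh=0$. By (F2), $F=\{h\in K:\mathfrak nh=0\}$ is therefore a face, and it is invariant.

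Suppose $F\ne K$. If a nilpotent $N$ generates automorphisms of a closed cone containing $y\neq0$, then the last nonzero vector $N^jy$ lies in that cone. Applying this along a chain of ideals of $\mathfrak n$ with one-dimensional steps gives a nonzero vector of $K/E_F$ killed by $\mathfrak n$. So some $h\in K\setminus F$ has $\mathfrak nh\subset E_F$. For $N\in\mathfrak n$, the line $e^{tN}h=h+tNh$ lies in $K$, so $Nh=0$. This is a contradiction. Hence $\mathfrak n=0$, and $\mathfrak g$ is the sum of a semisimple algebra $\mathfrak s$ and its center $\mathfrak z$.

*Step 2: the center splits.* Let $Z\in\mathfrak z$. Let $V_a$ be the sum of its generalized eigenspaces for eigenvalues of real part $a$. We prove by downward induction on $a$ that $V_{\ge a}=\bigoplus_{b\ge a}V_b$ is spanned by an invariant face, and that $e^{t(Z-a)}$ is bounded on $V_a$.

By induction, $\bar K=K/V_{>a}$ is proper. Let $F$ consist of the $h\in K$ whose class $\bar h$ has a bounded orbit $e^{t(Z-a)}\bar h$, $t\in\mathbb R$. This is an invariant face with $V_{>a}\subset E_F\subset V_{\ge a}$.

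Suppose $E_F\ne V_{\ge a}$. The Perron–Frobenius theorem [13], applied in $K/E_F$, gives $h\in K\setminus F$ with $(Z-a)h\in E_F$. Then
$$e^{t(Z-a)}\bar h=O_t(\bar h+tN\bar h),$$
where $N$ is the nilpotent part of $Z$ and $O_t$ is a bounded one-parameter group. Such a group returns arbitrarily close to $I$ as $t\to\pm\infty$. Hence $\pm N\bar h\in\bar K$, so $N\bar h=0$ and $h\in F$. This contradiction completes the induction.

Now let $h\in K$ have components $h_a\in V_a$. Apply $e^{t(Z-a)}$ and let $t\to+\infty$ along return times. Since $K+V_{>a}$ is closed, we obtain $h_a+y\in K$ for some $y\in V_{>a}$. Letting $t\to-\infty$ for this vector gives $h_a\in K$. Thus $K=\bigoplus_a(K\cap V_a)$, and the map that acts on each $V_a$ as the scalar $a$ lies in $\mathfrak z$. It follows that $\mathfrak z=\mathfrak z_1\oplus\mathfrak z_2$, where $\mathfrak z_1$ is real diagonalizable and $\mathfrak z_2$ generates a bounded group.

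*Step 3: the inner product.* Let $\mathfrak s=\mathfrak s_c\oplus\mathfrak p$ be a Cartan decomposition. The algebra $\mathfrak s_c\oplus i\mathfrak p\oplus i\mathfrak z_1\oplus\mathfrak z_2$ generates a bounded group on $V\otimes\mathbb C$, so it preserves a Hermitian inner product. The real part of this product makes $\mathfrak s_c\oplus\mathfrak z_2$ skew and $\mathfrak p\oplus\mathfrak z_1$ symmetric on $V$. ∎

### B. Weights and Roots

Fix this inner product, and let $\mathfrak a$ be a maximal commuting space of symmetric elements of $\mathfrak g$. It gives weight and root decompositions
$$V=\bigoplus_\mu V_\mu,\qquad \mathfrak g=\mathfrak g_0\oplus\bigoplus_\alpha\mathfrak g_\alpha .$$
The symmetric elements of $\mathfrak g_0$ form $\mathfrak a$. Put $K_\mu=K\cap V_\mu$, and order the weights by their values at a generic $S\in\mathfrak a$.

We use two observations.

- If a closed cone is invariant under $e^{tS}$, it contains the highest and the lowest nonzero weight component of each of its elements.
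- If $h=\sum_{\lambda\in\Lambda}k_\lambda$ with $k_\lambda\in K_\lambda$, then the face $F$ generated by $h$ is $\mathfrak a$-invariant, by Lemma 1. The weights of $E_F$ lie in the convex hull of $\Lambda$, by (F2) applied along the groups generated by $\mathfrak a$.

**Lemma 4.** *Let $h=\sum_{\lambda\in\Lambda}k_\lambda$ as above, and let $\mu$ be lower than every $\lambda\in\Lambda$. Then*
$$T(h)\cap V_\mu\subset K_\mu+\sum_{\lambda\in\Lambda}\mathfrak g_{\mu-\lambda}k_\lambda .$$

*Proof.* Write $d\in T(h)\cap V_\mu$ as $k+\ell$ with $k\in K$ and $\ell\in L_F$. Since $L_F$ is $\mathfrak a$-invariant, it contains every component of $k$ other than $k_\mu$. A lowest component of weight below $\mu$ would lie in $K\cap L_F=F$, which has no such weight. So $k_\mu$ is zero or is the lowest component, and $k_\mu\in K$. Finally, $d-k_\mu$ lies in $V_\mu$ and in $L_F=E_F+\mathfrak gh$, and $E_F$ has no weight $\mu$. ∎

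**Lemma 5.** *For each root $\alpha$, at most one weight $\mu$ satisfies $\mathfrak g_{-\alpha}K_\mu\ne0$.*

*Proof.* Each nonzero $Y\in\mathfrak g_{-\alpha}$ can be scaled so that $X=Y^\top$, $\alpha^\vee=[X,Y]$ and $Y$ form an $\mathfrak{sl}_2$-triple. The element $\alpha^\vee\in\mathfrak a$ does not depend on $Y$. Let the integer $m$ be its largest eigenvalue on $V$.

*Step 1: $m\le2$.* Suppose $m\ge3$. Choose $S$ near $\alpha^\vee$, so that $\alpha>0$ and the highest weight $\lambda$ satisfies $\lambda(\alpha^\vee)=m$. The cone $K_\lambda$ is the projection of $K$ to $V_\lambda$, so it is proper in $V_\lambda$. By (F1), choose $k$ in its interior with $\langle k,\cdot\rangle\ge0$ on $K_\lambda$. The lineality space $L$ of $T(k)$ contains $V_\lambda$ and $\mathfrak gV_\lambda$.

Put $\mu=\lambda-2\alpha$ and $\varphi(d)=\langle X^2d,k\rangle$. We claim that
$$\varphi\ge0\text{ on }K_\mu,\qquad\varphi=0\text{ on }\mathfrak g_{-2\alpha}k.\tag{2}$$
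For $d\in K_\mu$ we have $X^2d=\lim_{t\to\infty}2t^{-2}e^{tX}d\in K_\lambda$, which gives the first claim. For $Z\in\mathfrak g_{-2\alpha}$ we have $X^2Zk=Mk$, where $M=[X,[X,Z]]\in\mathfrak g_0$. For every $S'\in\mathfrak a$,
$$\operatorname{tr}(S'M)=\alpha(S')\operatorname{tr}(X[X,Z])=0.$$
So $M$ is skew and $\langle Mk,k\rangle=0$. This proves (2). By Lemma 4, $\varphi\ge0$ on $T(k)\cap V_\mu$.

Since $e^{tY}k-k-tYk\in T(k)$, we have $Y^2k\in T(k)$. Lemma 4 and (2) give $k'\in K_\mu$ with
$$\varphi(k')=\varphi(Y^2k)=2m(m-1)|k|^2>0.$$
Also $Xk'\in L$, because $k'+tXk'\in e^{tX}k'+V_\lambda\subset T(k)$ for all real $t$.

Consider $y=e^{\tau Y}e^Xk'\in K$. Its components of weight above $\mu$ are $\tfrac12X^2k'$ and $Xk'+\tfrac\tau2YX^2k'$, and both lie in $L$. Hence $y_\mu\in T(k)$. Using $XY^2k=2(m-1)Yk$ and $X^2Y^2k=2m(m-1)k$, we obtain
$$0\le\varphi(y_\mu)=\langle k',e^Ye^{\tau X}Y^2k\rangle=\Big(1+2(m-1)\tau+\tfrac12m(m-1)\tau^2\Big)\varphi(k')$$
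for all real $\tau$. The discriminant of this quadratic is $2(m-1)(m-2)>0$, a contradiction.

*Step 2: uniqueness.* If $k\in K_\mu$ and $Yk\ne0$, then $Y^2k\ne0$, since $K$ contains no line. The spectrum of $\alpha^\vee$ lies in $[-2,2]$, so $\mu(\alpha^\vee)=2$.

Suppose $k\in K_\mu$ and $k'\in K_{\mu'}$ are nonzero, with $\mu\ne\mu'$ and $\mu(\alpha^\vee)=\mu'(\alpha^\vee)=2$. Let $F$ be the face generated by $k+k'$. Then $\alpha^\vee$ acts on $E_F$ as the scalar $2$.

By Lemma 2(d), $\mathfrak g$ is spanned by maps $A$ with $A((1-s)k-sk')\in E_F$, and only finitely many $s$ occur outside $\mathfrak g_F$. Conjugating $A$ by $e^{tS}$ rescales the ratio $s:(1-s)$ by an arbitrary positive factor. So only $s=0$ and $s=1$ occur, and
$$\mathfrak g=\{A:Ak\in E_F\}+\{A:Ak'\in E_F\}.$$
Both summands are invariant under $\operatorname{ad}\mathfrak a$, so one of them, say the first, contains a nonzero $Y\in\mathfrak g_{-\alpha}$. But $Yk\neq0$ because $XYk=2k$, and $\alpha^\vee Yk=0$. Hence $Yk\notin E_F$, a contradiction. ∎

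### C. Elimination

Lemma 5 allows a form of Gaussian elimination in $K$.

**Theorem 2.** *A complete cone is skew-complete for the inner product of Lemma 3.*

*Proof.* Let $\mathfrak n^-=\bigoplus_{\alpha<0}\mathfrak g_\alpha$. We first show that $\exp\mathfrak n^-$ moves any $y\in K$ to a vector whose weight components all lie in $K$.

Suppose the components $y_\lambda$ with $\lambda>\mu$ already lie in $K$, and let $h$ be their sum. Then $y-h\in T(h)$, so $y_\mu\in T(h)$. By Lemma 4,
$$y_\mu=k+\sum_{\lambda>\mu} B_\lambda y_\lambda,\qquad k\in K_\mu,\quad B_\lambda\in\mathfrak g_{\mu-\lambda}.$$
Discard the $B_\lambda$ with $B_\lambda y_\lambda=0$. By Lemma 5, each remaining $B_\lambda$ kills all the other components of $h$. Thus $B=\sum B_\lambda$ satisfies $Bh=y_\mu-k$, and $e^{-B}y$ equals $h+k$ plus terms of weight below $\mu$. The claim follows by downward induction on $\mu$. In particular, for every face $F$ there is $g\in\exp\mathfrak n^-$ such that $gF$ is $\mathfrak a$-invariant.

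Now suppose $\mathfrak k+\mathfrak g_F\ne\mathfrak g$ for some face $F$. Choose a nonzero $S_0\in\mathfrak g$ orthogonal to $\mathfrak k+\mathfrak g_F$ in the Frobenius inner product. It is symmetric, so we may take $\mathfrak a$ to contain it. With $g$ as above, $g^{-1}S_0g\in\mathfrak g_F$. Since $g$ is block unitriangular,
$$\operatorname{tr}(S_0\,g^{-1}S_0g)=\operatorname{tr}S_0^2>0,$$
a contradiction. Hence $\mathfrak gh\subset\mathfrak kh+E_F$ for $h\in\operatorname{ri}F$, which proves the theorem. ∎

## VI. Polyhedral Sections

Throughout this section $K$ is skew-complete. By (F1) and averaging, there is a $G$-fixed vector $c\in\operatorname{int}K\cap\operatorname{int}K^*$. Let $\Pi_F$ be the orthogonal projection onto $E_F$, and put $b_F=\Pi_Fc$. The symbols $\mathfrak k(F)$ and $G(F)$ refer to $F$ as a proper cone in $E_F$.

### A. Faces Inherit Completeness

If $F$ covers $R$, then $(F+L_R)/L_R$ is a ray by Lemma 2(b). So $E_F\cap L_R$ is a hyperplane of $E_F$ that supports $F$ along $R$. We call its inner unit normal $n_R$ the *normal of $R$ in $F$*.

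**Lemma 6.** *For all faces $R\subset F$:*

*(a) $\Pi_FL_R\subset L_R$. In particular, $n_R\perp L_R$ when $F$ covers $R$.*

*(b) $b_F\perp\mathfrak kE_F$. Equivalently, $c-b_F\perp L_F$.*

*Proof.* We use induction on $\dim F$ and write $b=b_F$. Statement (a) is trivial for $R=\{0\}$ and for $R=F$. It is equivalent to the invariance of $E_F$ under the orthogonal projection onto $L_R^\perp$.

*Step 1: (a) when $R$ is proper and not covered by $F$.* The cone $(F+L_R)/L_R$ is generated by its extreme rays. By Lemma 2(b), $E_F\subset L_R+\sum E_{R'}$, where $R'\subsetneq F$ ranges over faces covering $R$. By induction, the projection onto $L_R^\perp$ preserves each $E_{R'}$. Hence it preserves $E_F$.

*Step 2: (a) when $F$ covers $R$ and $\dim R\ge2$.* Let $x$ span an extreme ray $R_1$ of $R$. By Step 1,
$$\Pi_F\mathfrak kx\subset E_F\cap L_{R_1}\subset E_F\cap L_R,$$
so $n_R\perp\mathfrak kx$. Such vectors $x$ span $E_R$, so $n_R\perp L_R$. This proves (a).

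It remains to treat rays $R=\mathbb R_{\ge0}x$ covered by $F$, which we call *exceptional*. For these, $E_F$ is the orthogonal sum of $\mathbb Rx$, $\mathbb Rn_R$ and $E_F\cap\mathfrak kx$. Since $c\perp\mathfrak kx$,
$$b\in\operatorname{span}(x,n_R).\tag{3}$$

*Step 3: if $A\in\mathfrak k$ and $v=Ab\in E_F$, then $v=0$.* Let $z$ generate a proper face $R$ of $F$ that is not exceptional. By Steps 1–2 and statement (b) for $R$,
$$-\langle v,z\rangle=\langle c,\Pi_FAz\rangle=\langle b_R,\Pi_FAz\rangle=\langle b_R,Az\rangle=0.$$
So every relative boundary point of $F$ outside $v^\perp$ spans an exceptional ray.

Suppose $v\ne0$. After changing the sign of $A$ if necessary, $\langle v,\cdot\rangle$ has a positive maximum $\kappa$ on $\{z\in F:\langle b,z\rangle=1\}$, attained at some $z$. Then $\kappa b-v$ is a nonzero normal of $F$ at $z$. The boundary points $z'$ near $z$ span exceptional rays, and they are not parallel to $b$ because $v\perp b$. By (3), their normals in $F$ lie in $\operatorname{span}(z',b)$. By (F3), $\kappa b-v\in\operatorname{span}(z,b)$.

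Therefore $z$ is a positive multiple of $b+sv$ with $s\ne0$. Rescale $A$ so that $s=1$. Then
$$b=\int_0^\infty e^{-t}e^{-tA}(b+Ab)\,dt\in K.$$
Let $R\subset F$ be the face generated by $b$. Since $Ab\in K+E_R$, Lemma 1 shows that the skew map $A$ commutes with $\Pi_R$. As $b=\Pi_Rc$, we get $v=\Pi_RAc=0$, a contradiction.

*Step 4: conclusion.* Let $h\in\operatorname{ri}F$. By Lemma 2(d), it suffices for (b) to show $\langle Ah,b\rangle=0$ when $A(b-sh)\in E_F$. This vector is orthogonal to $c$, hence to $b$, so $s\langle Ah,b\rangle=0$. If $s=0$, then $Ab=0$ by Step 3. This proves (b).

For an exceptional ray, (3) and (b) show that the skew form $\langle A\,\cdot,\cdot\rangle$ on the plane $\operatorname{span}(x,n_R)$ has the nonzero null vector $b$. The form therefore vanishes, so $n_R\perp\mathfrak kx$. This completes (a). ∎

**Lemma 7.** *For every face $F$, the compression $\Pi_FA|_{E_F}$ of any $A\in\mathfrak k$ lies in $\mathfrak k(F)$, and the tangent cone of $F$ at $h\in F$ is $T(h)\cap E_F$. The cones $F$ and $K^*$ are skew-complete.*

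*Proof.* A smooth boundary point $z$ of $F$ lies in a face $R$ covered by $F$, and its unit normal is $n_R$. By Lemma 6, $\langle Az,n_R\rangle=0$. By (F3) and (1), the compression lies in $\mathfrak k(F)$.

Let $d=k+sh+Ah\in T(h)\cap E_F$ with $k\in K$ and $A\in\mathfrak k$. Then $k\in K\cap L_F=F$, so $Ah=\Pi_FAh$. Hence $d\in F+\mathbb Rh+\mathfrak k(F)h$, a set contained in the tangent cone of $F$. This proves the claims about $F$.

The tangent cone of $K^*$ at $\nu\in\operatorname{ri}F^\triangle$ is $\{d:\langle d,\cdot\rangle\ge0\text{ on }F\}$. By Lemma 2(c), $E_F^\perp\subset K^*+\mathbb R\nu+\mathfrak k\nu$. It remains to show that each $\eta\in E_F$ that is nonnegative on $F$ lies in $\Pi_FK^*$. Put $R=F\cap\eta^\perp$. By Lemma 2(b) for $F$, the vector $\eta$ lies in the relative interior of the dual of $T_R\cap E_F$ in $E_F$. That dual is the closure of the convex set $\Pi_FR^\triangle$, so $\eta\in\Pi_FR^\triangle$. ∎

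**Lemma 8.** *The group $G$ has finitely many orbits on the faces of $K$.*

*Proof.* We use induction on $\dim V$.

First, faces of a face $F$ that are conjugate under $G(F)$ are conjugate under $G$. To see this, let $R\subset F$ and choose $y\in\operatorname{ri}R$ fixed by $G(R)$. For $B\in\mathfrak k(F)$ we have $By\in L_R$, so $By=w+Ay$ with $w\in E_R$ and $A\in\mathfrak k$. The compressions of $A$ and $B$ to $E_R$ kill $y$, so $w=0$. The same holds at every point of the connected orbit $G(F)y$. Smooth $G$-invariant functions are therefore constant on it, and it lies in $Gy$.

Now let $F\ne\{0\}$ and $h\in\operatorname{ri}F$. Apply this observation and the induction hypothesis to the face $F^\triangle$ of $K^*$. It follows that the faces containing $F$ lie in finitely many $G$-orbits.

The pointed cone $\bar T=T_F\cap L_F^\perp$ is generated by the normals $n$ of $F$ in the faces $F'$ covering it. By Lemma 7, each such $n$ satisfies $h+\varepsilon n\in\operatorname{ri}F'$ for small $\varepsilon>0$.

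We claim that a single $\varepsilon>0$ gives $h+\varepsilon n\in K$ for all of them. Otherwise there are covering faces $F_j'$ with normals $n_j$ such that $h+n_j/j\notin K$. Passing to a subsequence, $n_j\to n$ and $F'_j=g_jF'$ for some face $F'$, with $g_j\to I$ in $G$. In the limit, $F'\supsetneq F$, $n\in E_{F'}$ and $E_{F'}\subset L_F+\mathbb Rn$. So $F'$ covers $F$ with normal $n$. The points $g_j^{-1}(h+\varepsilon n_j)\in E_{F'}$ converge to $h+\varepsilon n\in\operatorname{ri}F'$. Hence $h+\varepsilon n_j\in K$ for large $j$, contradicting convexity.

Thus $K$ contains a neighborhood of $h$ in $E_F\oplus\bar T=T_F\cap(E_F\oplus L_F^\perp)$. The action map $G\times(E_F\oplus L_F^\perp)\to V$ is a submersion at $(I,h)$. So every point of $K$ near $h$ is conjugate to a point $z\in E_F\oplus\bar T$ near $h$. Then $2z-h\in K$, so the face generated by $z$ contains $F$. Compactness of the unit sphere finishes the proof. ∎

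**Lemma 9.** *If an extreme ray of $K$ is a facet, then $K$ is a circular cone (a wedge if $\dim V=2$).*

*Proof.* Assume $\dim V\ge3$ and let $x$ span the ray. By Lemma 2(b), $\mathbb Rx+\mathfrak kx$ is a hyperplane. So the compact orbit $Gx$ is open in the sphere $\{y:|y|=|x|,\ \langle c,y\rangle=\langle c,x\rangle\}$, and equals it. This sphere lies in $\partial K$, so $K$ is the cone over the ball that it bounds. ∎

### B. Isoparametric Submanifolds

A compact connected submanifold $M\subset V$ is *isoparametric* if its normal bundle is flat and its shape operators have constant eigenvalues along parallel normal fields. For such an $M$ in a sphere about the origin, we use the following results.

**(I1)** [15] The parallel and focal manifolds of $M$, called *leaves*, partition $V$. There is an orthogonal splitting $V=V_0\oplus V_1\oplus\dots\oplus V_s$ such that each leaf is the product of a point of $V_0$ with leaves of irreducible isoparametric families in the $V_i$. A normal space splits as $V_0\oplus\bigoplus_i\Sigma_i$, and the leaves in $V_i$ meet $\Sigma_i$ in the orbits of an irreducible finite reflection group.

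**(I2)** [17] If $\dim\Sigma_i\ne2$, the family in $V_i$ is *homogeneous*: its leaves are the orbits of a compact connected linear group.

**(I3)** [18]–[20] If $\dim\Sigma_i=2$, the family has two focal manifolds in the unit sphere, and it is homogeneous or of *Clifford type*. In the latter case $V_i=\mathbb R^{2l}$, and there are symmetric matrices $J_0,\dots,J_m$ with $J_aJ_b+J_bJ_a=2\delta_{ab}I$ and $l\ge m+2\geq 3$. The leaves in the unit sphere are the level sets of $\psi(x)=\sum_a\langle J_ax,x\rangle^2$. One focal manifold is $M_+=\{\psi=0\}$. The other, $M_-$, consists of the unit vectors fixed by some involution in $\mathcal J=\operatorname{span}(J_a)$, and that involution is unique. The family is homogeneous if $m\le2$, if $l<2m$, or if $m=4$ and $J_0\cdots J_4=\pm I$ [18, §§4.2–4.3, 5.5, 5.7].

**Lemma 10.** *If $\dim\Sigma_i=2$ and both focal manifolds are orbits of a connected group of isometries, then the family is homogeneous.*

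*Proof.* By (I3), we may assume Clifford type with $m\ge3$ and $l\ge2m$. Let $\Gamma$ be the identity component of the orthogonal group of $\psi$. It is transitive on $M_+$ and on $M_-$.

We first show that $\Gamma$ preserves $\mathcal J$ under conjugation (for $l>2m$, see also [18, §4.6]). Contracting the Hessian of $\psi$ with a symmetric matrix $B$ gives the $\Gamma$-equivariant self-adjoint map
$$\Psi(B)=\sum_a\big(\operatorname{tr}(J_aB)J_a+2J_aBJ_a\big).$$
On $\mathcal J$ it has the eigenvalue $2(l+1-m)\ge2(m+1)$. On $\mathcal J^\perp$ its eigenvalues are at most $2(m+1)$, with equality only for matrices commuting with every $J_a$.

So for $\gamma\in\Gamma$ we have $\gamma J_a\gamma^{-1}=J+Z$, where $J\in\mathcal J$ and $Z$ commutes with $\mathcal J$. Then $2JZ=I-J^2-Z^2$ commutes with $\mathcal J$. It also anticommutes with the elements of $\mathcal J$ orthogonal to $J$. Hence $JZ=0$, so $J=0$ or $Z=0$. Since $\Gamma$ is connected, $Z=0$.

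For $m=3,4$, it follows that $\Gamma$ commutes with the symmetric involution $\theta=J_0\cdots J_m$. If $m=3$, both eigenspaces of $\theta$ meet $M_+$. If $m=4$ and $\theta\ne\pm I$, both meet $M_-$. Either case contradicts transitivity.

Let $m\ge5$. The stabilizer of $J_0$ is transitive on the unit sphere of the $l$-dimensional fixed space of $J_0$. Its Lie algebra has the simple ideal $\mathfrak{so}(m)$ spanned by the $J_aJ_b$ with $1\le a<b$, and this ideal acts nontrivially. The compact connected linear groups transitive on $S^{l-1}$ are $SO(l)$, $U(l/2)$, $SU(l/2)$, $Sp(l/4)$ and its products with $U(1)$ or $Sp(1)$, and $G_2$, $Spin(7)$, $Spin(9)$ for $l=7,8,16$ [21]. Whenever $\mathfrak{so}(m)$ with $m\ge5$ occurs as an ideal in this list, $l<2m$. This is again a contradiction.

Only the case $m=4$, $\theta=\pm I$ remains, and it is homogeneous. ∎

### C. Construction of a Section

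A facet $F$ has a unique unit normal $\nu$, by Lemma 2(b). We say that $F$ is *adapted* to a subspace $\Sigma$ if $\Sigma=\Sigma_F\oplus\mathbb R\nu$ for a section $\Sigma_F$ of $G(F)$.

**Theorem 3.** *If $K$ is skew-complete, then $G$ is polar, and every subspace $\Sigma$ with an adapted facet is a section. The cone $K\cap\Sigma$ is polyhedral, and its facets are the sets $F\cap\Sigma$ with $F$ adapted to $\Sigma$.*

*Proof.* We use induction on $\dim V$. Dimension one is trivial, and by Lemma 7 the theorem holds for all nonzero proper faces. Let $F$ be adapted to $\Sigma=\Sigma_F\oplus\mathbb R\nu$, and put $P=K\cap\Sigma$.

*Step 1: each facet $Q$ of $F\cap\Sigma$ lies in a second adapted facet of $K$.* By induction, $Q=R\cap\Sigma_F$ and $\Sigma_F=\Sigma_R\oplus\mathbb Rn_R$, where $F$ covers $R$ and $\Sigma_R$ is a section of $G(R)$. The face $R^\triangle$ of $K^*$ covers the ray through $\nu$, so it is circular by Lemmas 7 and 9. Its normal along that ray is $n_R$, by Lemma 6.

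The plane $\operatorname{span}(\nu,n_R)$ thus contains a second unit boundary vector $\nu'$ of $R^\triangle$, together with the normal $n'$ of $R^\triangle$ at $\nu'$. The vector $\nu'$ is the normal of a facet $F'$ covering $R$, and by the same reasoning $n'$ is the normal of $R$ in $F'$. By induction, $\Sigma_R\oplus\mathbb Rn'$ is a section of $G(F')$. Hence $F'$ is adapted to $\Sigma$.

*Step 2: $P$ is polyhedral.* The sets $F_j\cap\Sigma$, with $F_j$ adapted, are distinct faces of $P$ of codimension one in $\Sigma$. By Lemma 8 and (P1), they fall into finitely many congruence classes. The part of $\partial P$ in the unit ball has finite area, so there are finitely many of them.

Let $\nu_j$ be their normals, and let $P'=\{q\in\Sigma:\langle\nu_j,q\rangle\ge0\ \forall j\}\supset P$. By Step 1, $P'\cap\nu_j^\perp=F_j\cap\Sigma$. So $P'$ is pointed and $\partial P'\subset K$, which gives $P'=P$. Since $\nu_j\in K^*\cap\Sigma$, the cone $P$ is also the orthogonal projection of $K$ onto $\Sigma$.

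*Step 3: a submanifold with flat normal bundle.* Let $\Gamma=G(F)$ act on $E_F\oplus\mathbb R\nu$, fixing $\nu$. Steps 1–2 apply to every subspace $g\gamma\Sigma$ with $g\in G$ and $\gamma\in\Gamma$.

For $q\in\Sigma$, the point of $K$ nearest to $\gamma q$ lies in $\gamma\Sigma$, while the orbit $\Gamma q$ is orthogonal to $\gamma\Sigma$. So $\operatorname{dist}(\gamma q,K)^2$ has zero derivative in $\gamma$, and
$$K\cap g\gamma\Sigma=g\gamma P.\tag{4}$$
For an extreme vector $x$ of $F$, the proof of Lemma 8 gives $\mathfrak k(F)x\subset\mathfrak kx\perp c$. Hence $\Gamma$ fixes $b_F$. By Lemma 6(b), $c\in b_F+\mathbb R\nu$. So $\Gamma$ fixes $c$, and $c\in\operatorname{int}P$.

Choose a $\Gamma$-regular point $z\in\Sigma_F\cap\operatorname{ri}F$ and put $M=G\Gamma z$. Let $G_F$ be the stabilizer of $F$ in $G$. The map $G\times_{G_F}\operatorname{ri}F\to V$ is injective, and it is an immersion by Lemma 1. The group $G_F$ normalizes $\Gamma$, and its identity component acts on $E_F$ through $\Gamma$. So $M$ is a compact connected submanifold. By Lemma 7, its tangent space at $z$ is
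$$\mathfrak kz+\mathfrak k(F)z=(L_F\cap E_F^\perp)\oplus\mathfrak k(F)z=\Sigma^\perp .$$
Similarly, its normal space at $g\gamma z$ is $g\gamma\Sigma$.

For $q\in\Sigma$, put $\pi_q(g,\gamma)=g\gamma q$. By Lemma 7 and (1), both $\mathfrak k\gamma\Sigma$ and $\mathfrak k(F)\gamma\Sigma$ are orthogonal to $\gamma\Sigma$. So $\pi_q$ is a parallel normal field along the submersion $\pi_z$. The normal bundle is therefore flat, and the shape operators $\mathcal S_{\gamma q}$ at $\gamma z$ commute. They satisfy $d\pi_q=-\mathcal S_{\gamma q}\circ d\pi_z$. Hence
$$\chi_\gamma(q)=\det(-\mathcal S_{\gamma q})$$
is a product of real linear forms on $\Sigma$, each equal to $1$ at $z$ and to $0$ at $c$.

*Step 4: $M$ is isoparametric.* Suppose $\gamma q$ lies in the relative interior of a facet $F'$ adapted to $\gamma\Sigma$ and is regular for $G(F')$. We claim that $\chi_\gamma(q)\ne0$.

Near $\gamma q$, the boundary $\partial K$ coincides with the hypersurface $G\cdot\operatorname{ri}F'$, by invariance of domain. Each nearby boundary point $y$ is regular in its facet. So $y$ lies in a unique subspace $\Sigma(y)$ to which that facet is adapted, and $\Sigma(y)$ depends smoothly on $y$. By (4) and Step 2,
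$$\Sigma(g\gamma'q)=g\gamma'\Sigma\quad\text{for }(g,\gamma')\text{ near }(I,\gamma).$$
A tangent vector killed by $d\pi_q$ therefore leaves this subspace fixed to first order. Its image under $d\pi_z$ is then both normal and tangent to $M$, so it vanishes. This proves the claim.

By (P2), every zero of $\chi_\gamma$ on $\partial P$ lies in a face of $P$ of codimension two, or on the mirror of a reflection symmetry of a facet of $P$. These sets lie in finitely many subspaces $U_j\subset\Sigma$ of codimension two, independent of $\gamma$. Every line in $\Sigma$ parallel to $c$ meets $\partial P$. So the kernel of each linear factor of $\chi_\gamma$ is one of the hyperplanes $U_j+\mathbb Rc$.

Thus there are only finitely many possibilities for $\chi_\gamma$. It is continuous in $\gamma$ and $\Gamma$ is connected, so it is independent of $\gamma$. Therefore $M$ is isoparametric, with leaves $G\Gamma q$. The group $G$ preserves each leaf, and $K$ is a union of leaves by (4).

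*Step 5: the leaves are orbits.* Let $x$ be an extreme vector of $K$. Its leaf lies in $K$ and in a sphere, so its tangent space at $x$ lies in $(\mathbb Rx+\mathfrak kx)\cap x^\perp=\mathfrak kx$. The leaf is therefore the orbit $Gx$. The leaf through $\nu_j$ consists of facet normals of $K$, so the same argument in $K^*$ shows that it is a $G$-orbit. The projections of these leaves to a factor $V_i$ are again both leaves and $G$-orbits.

Let $\dim\Sigma_i=2$. The reflection group of $\Sigma_i$ is dihedral, and its mirror rays form two classes, one for each focal manifold. Consider the nonzero $\Sigma_i$-components of the $\nu_j$. There is at least one, since $P$ is pointed.

- If one lies off the mirrors, a regular leaf in $V_i$ is an orbit, so the family is homogeneous.
- If both classes of mirror rays occur, both focal manifolds are orbits.
- Otherwise exactly one class occurs. Each nonempty slice of $P$ parallel to $\Sigma_i$ is then a centered regular polygon, possibly a point, with vertices on rays of the other class. Choose an extreme vector of $K$ with nonzero $V_i$-component. Its orbit is a leaf, so we may take it in $P$, where it is a vertex of its slice. Again both focal manifolds are orbits.

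By Lemma 10 and (I2), all factors are homogeneous. The product of their groups has the leaves as its orbits, so it preserves $K$ and lies in $G$. Hence the orbits of $G$ are the leaves, and $\Sigma$ is a section. ∎

Theorems 2 and 3 complete the proof of Theorem 1.

## VII. Consequences for Safety Filters

### A. Cones Without a Complete Decay Family

**Corollary 1.** *A homogeneous cone admits a sound and complete decay family if and only if it is symmetric. A proper cone with an extreme ray that is a facet admits one if and only if it is ellipsoidal.*

*Proof.* Let $K$ be homogeneous and complete. By Lemma 3, the group generated by $\mathfrak g$ is closed under transposition. So $\operatorname{int}K$ and $\operatorname{int}K^*$ are both orbits of this group, and they coincide by (F1). Thus $K$ is symmetric. The second necessity follows from Theorem 2 and Lemma 9. Conversely, symmetric cones, including ellipsoidal ones, are spectral polyhedral. ∎

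Table I summarizes some common constraints.

**Table I. Existence of a sound and complete decay family.**

| Constraint cone | Family |
|---|---|
| Polyhedral | scalar |
| Second-order, semidefinite, condition number, Ky Fan norm | scalar and skew |
| Homogeneous but not symmetric | none |
| Exponential, or power with exponent $\ne\frac12$ | none |
| $p$-norm in dimension $\ge3$, with $1<p<\infty$ and $p\ne2$ | none |

### B. Universality of Matrix Optimal Decay

An incomplete cone can sometimes be handled inside a larger one. Say that $K$ *embeds* in a proper cone $\tilde K$ if $K=\iota^{-1}(\tilde K)$ for a linear map $\iota$ whose range meets $\operatorname{int}\tilde K$. Tangent cones then pull back under $\iota$, so a sound and complete family for $\tilde K$ gives a sound and complete condition for $K$. In this way MOD handles the cone of Example 1. No other choice of cone and decay family handles more.

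**Corollary 2.** *A proper cone embeds in a finite-dimensional cone with a sound and complete decay family if and only if it is defined by a linear matrix inequality. In particular, the exponential cone has no such embedding.*

*Proof.* A linear matrix inequality can be made strictly feasible by passing to a face of the semidefinite cone, and then [1, Thm. 1] applies. Conversely, it suffices to describe each spectral polyhedral cone by a linear matrix inequality.

By [14], we may assume $V=V_0\oplus\mathfrak p$, where the polar group $\Gamma$ acts trivially on $V_0$ and by the isotropy representation of a symmetric space on $\mathfrak p$. By (P4), the cone is defined by finitely many inequalities of the form
$$\ell(h_0)\ge\max_{\gamma\in\Gamma}\langle\gamma a,h_1\rangle,\qquad(h_0,h_1)\in V_0\oplus\mathfrak p,$$
with $\ell$ linear and $a$ in a closed Weyl chamber.

By [8, Lemmas 2.9 and 4.6], the chamber has generators $a_i$ for which the maximum equals $\lambda_{\max}(\rho_i(h_1))$, where $\rho_i$ is linear and takes Hermitian values. The maximum is additive in $a$ on the chamber. For $a=\sum t_ia_i$ with $t_i\geq0$, it is therefore the largest eigenvalue of the Kronecker sum of the matrices $t_i\rho_i(h_1)$. So each inequality is a linear matrix inequality.

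The exponential cone is not semialgebraic, so it has no such description. ∎

### C. Forward Invariance and Recovery

Let $K$ be spectral polyhedral, with $c$ as in Section VI, and define the safety margin $\sigma(h)=\max\{t:h-tc\in K\}$. For a continuous nominal controller $\mathbf k_{\rm nom}$ and constants $\rho,\omega_d>0$, consider the filter
$$\begin{aligned}\min_{\mathbf u,\ \omega\ge\omega_d,\ A\in\mathfrak k}\quad&\|\mathbf u-\mathbf k_{\rm nom}(\mathbf x)\|^2+\rho(\omega-\omega_d)^2+\rho\|A\|_F^2\\ \text{s.t.}\quad&\dot H(\mathbf x,\mathbf u)+\omega H(\mathbf x)+AH(\mathbf x)\in K.\end{aligned}\tag{5}$$
By Corollary 2, this is a semidefinite program. On $\mathcal C$, increasing $\omega$ preserves feasibility, so the constraint is sound and complete by Theorem 1. The guarantees of [1] carry over.

**Proposition 1.** *Suppose that at each $\mathbf x\in\mathcal C$ some input gives $\dot H\in\operatorname{int}T(H(\mathbf x))$. Then (5) has a unique continuous minimizer on a neighborhood of $\mathcal C$. Along closed-loop solutions in this neighborhood, $\dot\sigma\ge-\omega\sigma$ almost everywhere. Hence $\mathcal C$ is forward invariant, and within the neighborhood a negative margin recovers at rate at least $\omega_d$.*

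*Proof.* If $d\in\operatorname{int}T(h)$, then $d-\varepsilon c\in K+\mathbb Rh+\mathfrak kh$ for small $\varepsilon>0$. So (5) is strictly feasible on $\mathcal C$, and therefore near $\mathcal C$. Its cost is strongly convex, so its minimizer is unique and continuous there, as in [2, Thm. 1].

The margin $\sigma(h)$ is the minimum of $\langle\nu,h\rangle$ over $\nu\in K^*$ with $\langle\nu,c\rangle=1$. Each minimizer $\nu$ is a normal at $h-\sigma(h)c$. By (1) and $Ac=0$, we get $\langle\nu,Ah\rangle=0$. Pairing the constraint in (5) with these $\nu$ gives $\dot\sigma\ge-\omega\sigma$, and the comparison lemma applies. ∎

## VIII. Conclusion

This paper classifies the finite-dimensional proper cones for which a linear space of linear decay terms can be sound and complete. They are exactly the spectral polyhedral cones. For each of them a scalar weight and a skew multiplier suffice, and the resulting filter is a semidefinite program. For a cone with no description by a linear matrix inequality, completeness requires leaving this framework, for instance through nonlinear decay terms, constrained multipliers or a nonlinear description of the safe set.
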